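# PAC Model-Free Reinforcement Learning with an Unknown State Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Q-learning (Strehl et al., 2006) acts $\epsilon$-optimally on all but $\tilde O(SA/(\epsilon^4(1-\gamma)^8))$ timesteps, provided that it observes the state of a finite Markov Decision Process. We remove this proviso and lower the bound. Our algorithm, Delayed Interval Learning, is given $N$ subsets, or *cells*, of an arbitrary state space and sees only which cells contain the current state. It suffices that some unknown subfamily of the cells partitions the space into pieces on which $Q^*$ is nearly constant. The pieces need not be Markov, and the other cells may be arbitrary. On a single trajectory, the algorithm is $\epsilon$-optimal on all but $\tilde O(NA/(\epsilon^2(1-\gamma)^4))$ timesteps. It uses $O(NA)$ space and constant time per observed cell. Even in the tabular case $N=S$, this improves the horizon exponent $5.5$ of the best published bound that is linear in $S$ at every accuracy. Up to logarithms, the bound is one factor of $1/(1-\gamma)$ above the known lower bound.

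## 1. Introduction

A reinforcement-learning agent has to find out how its environment works while it is being judged on the reward it collects. Strehl et al. (2006) showed that this can be done efficiently without estimating a model. In a Markov Decision Process (MDP) with $S$ states, $A$ actions and discount factor $\gamma$, their Delayed Q-learning uses $O(SA)$ space and $O(\ln A)$ time per step. With high probability, it fails to be $\epsilon$-optimal on only $\tilde O(SA/(\epsilon^4(1-\gamma)^8))$ timesteps, where $\tilde O$ hides logarithmic factors.

That theorem and its tabular successors assume that the designer has already found a small Markov state space. Often the designer has only candidates: several discretizations, several lengths of history, or several subsets of the sensors. None may be Markov, and using them all at once multiplies their sizes. Strehl et al. named generalization to infinite environments as the more important of their open problems.

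We describe the designer's candidates by a list of $N$ sets of states, called *cells*. We require only that enough of them preserve the optimal action values $Q^*$.

**Definition 1** *A subfamily $\mathcal G$ of the cells is a **$\zeta$-accurate cover with overlap $\mu$** if every state lies in at least one and at most $\mu\le N$ cells of $\mathcal G$, and*
$$|Q^*(s,a)-Q^*(s',a)|\le\zeta\qquad\text{for all } c\in\mathcal G,\ \text{all } s,s'\in c,\ \text{and all actions } a .$$

The agent is not told $\mathcal G$. Nothing further is assumed about the transitions, or about the cells outside $\mathcal G$. A partition has $\mu=1$, and the setting of Strehl et al. is the case in which the cells are the $S$ singletons.

We present **Delayed Interval Learning** and prove that its sample complexity is
$$\tilde O\!\left(\frac{\mu NA}{\epsilon^2(1-\gamma)^4}\right)$$
whenever such a cover exists with $\zeta=\epsilon(1-\gamma)^2/256$. Choosing among candidate representations therefore costs the *sum* of their sizes. To our knowledge, no earlier bound on the sample complexity of exploration covers a representation that is both unknown and non-Markov. The result is also an improvement for ordinary finite MDPs, although it does not reach the cubic horizon dependence of the lower bound.

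## 2. Definitions and Notation

The environment is an MDP with an arbitrary measurable state space, actions $1,\dots,A$, random rewards in $[0,1]$, and discount factor $0\le\gamma<1$. This includes history-dependent environments, since one may take the history as the state. Put $H=1/(1-\gamma)$, so that $1+\gamma H=H$. The optimal value functions $V^*$ and $Q^*$ take values in $[0,H]$. The *gap* of an action is $g(s,a)=V^*(s)-Q^*(s,a)$.

Cells are nonempty measurable sets of states, and $k$ denotes the largest number of cells containing a single state. The state, action and reward at timestep $t$ are $s_t,a_t,r_t$. We write $g_t=g(s_t,a_t)$ and $G_t=\sum_{j\ge t}\gamma^{j-t}r_j$. The symbol $E_t$ denotes expectation given the complete history up to and including $s_t$. Finally, $z_+=\max\{z,0\}$.

## 3. Learning Efficiently

The agent's inputs are $N$, $A$, $\gamma$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. At each timestep it sees the indices of the cells containing $s_t$, chooses an action, and sees the reward. It never sees $s_t$ itself and is never reset. We consider deterministic agents.

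The agent's *loss* at time $t$ is
$$\ell_t=V^*(s_t)-E_t[G_t]\in[0,H].$$
Here $E_t[G_t]$ is the value of the agent's non-stationary policy from the true current state. Following Kakade (2003) and Strehl et al. (2006), the **sample complexity of exploration** is the number of timesteps in the infinite run with $\ell_t>\epsilon$.

This criterion is demanding when states are hidden. Good behavior in the common states of a cell cannot make up for bad behavior in its rare ones.

## 4. Delayed Interval Learning

Each cell $c$ keeps an upper estimate $U(c)$ and a lower estimate $L(c)$ of its optimal value, and proposes an action $\mathrm{act}(c)$. The agent follows the most optimistic cell containing the current state. As in Delayed Q-learning, estimates move in one direction only, and only after enough evidence has accumulated. Here the evidence comes from sequential bets. A cell whose two estimates contradict each other is deleted.

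The algorithm uses the constants
$$\eta=\frac{\epsilon}{4H},\qquad \rho=\frac{\eta}{8},\qquad T=\min\{j\ge1:\gamma^jH\le\rho\},\qquad \tau=1+\frac TH .$$
It also uses a threshold $\Lambda$ and an integer $m$, whose values are given in Section 5.2.

### 4.1. Initialization of the Algorithm

Every cell starts out *live*, with $U(c)=H$, $L(c)=0$ and $\mathrm{act}(c)=1$. Its three test statistics $Z_1(c),Z_2(c),Z_3(c)$ start at zero, as do all the quantities of Section 4.3.

### 4.2. The Update Rule

Among the live cells containing $s_t$, let the *leader* $c$ maximize $U$ and the *laggard* $c'$ minimize $L$, with ties broken by index. Define
$$\overline v_t=U(c),\qquad \underline v_t=L(c'),\qquad w_t=\overline v_t-\underline v_t .$$
The agent plays $a_t=\mathrm{act}(c)$ and then forms the targets
$$y=r_t+\gamma\max U,\qquad y'=r_t+\gamma\min L, \tag{1}$$
where the maximum and minimum range over the live cells containing $s_{t+1}$. If a state is ever reached that lies in no live cell, the agent stops learning and plays action 1 forever. Lemma 2 shows that this is unlikely.

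The targets are compared with the *tested levels*
$$u=U(c)-\kappa(c),\qquad u'=L(c')+\kappa(c'),\qquad\text{where }\ \kappa(\cdot)=\frac{U(\cdot)-L(\cdot)+\rho}{48H}. \tag{2}$$
For a *stake* $\sigma\in[0,H]$, let
$$f(\sigma;u,y)=\ln\frac{16H^2-\sigma y}{16H^2-\sigma u}.$$
This is the logarithmic gain of a bet that $y$ will fall below $u$. With the two stakes $b_t$ and $B_t$ defined below, the statistics are updated by
$$\begin{aligned}
Z_1(c)&\leftarrow Z_1(c)+f(b_t;u,y),\\
Z_2(c)&\leftarrow Z_2(c)+f(B_t;u,y),\\
Z_3(c')&\leftarrow Z_3(c')+f(b_t;H-u',H-y').
\end{aligned}\tag{3}$$

When $Z_1(c)$ or $Z_2(c)$ reaches $\Lambda$, the *trial* of the current action ends. Both statistics are reset and the cell moves to its next action. The trials of actions $1,\dots,A$ form a *sweep*, and at the end of a sweep $U(c)$ is set to $u$. When $Z_3(c')$ reaches $\Lambda$, it is reset and $L(c')$ is set to $u'$. We call either assignment an *update*. A cell is deleted once $U-L<-\rho/2$.

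### 4.3. Maintenance of the Stakes

The first stake is large when the estimates have recently been far apart:
$$b_t=\max\{\gamma b_{t-1},\ w_t\mathbf 1[w_t\ge\rho]\}. \tag{4}$$

The second stake is learned. Call timestep $t$ a *visit* to the pair $(c,a)$ if $s_t\in c$ and $a_t=a$, whether or not $c$ is live or leads. The first $m$ visits to a pair are *early*.

Divide time into *blocks* of $T$ steps. Each pair has three *accounts* and uses account $j \bmod 3$ in block $j$. An account holds two numbers $P$ and $D$. Its *bid* is $\tau P_+/D$, or zero when $D=0$. Let $\theta_t$ be the sum of the bids of all pairs that receive an early visit at time $t$. Then
$$B_t=\min\{\gamma B_{t-1}+\theta_t,\ H\}. \tag{5}$$

For $t$ in block $j$, let $\tilde G_t$ be the return $G_t$ truncated at the end of block $j+1$. The *payoff* of timestep $t$ is
$$R_t=\overline v_t-\tilde G_t-B_t-2\rho. \tag{6}$$
An account that served $q\ge1$ early visits in block $j$ is *settled* during block $j+2$. Settling adds the payoffs of those visits to $P$ and adds $q^2$ to $D$. A bid is therefore constant within any block in which it is used, and it reflects all previous uses of its account.

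### 4.4. Implementation of Delayed Interval Learning

**Algorithm 1** Delayed Interval Learning

```
Initialize as in Section 4.1
for t = 1, 2, 3, ... do
    find the leader c and the laggard c';  a ← act(c)
    compute the stakes by (4) and (5)
    play a; observe the reward and the cells of the next state
    compute (1) and (2), then apply (3)
    if max{Z1(c), Z2(c)} ≥ Λ then
        Z1(c) ← 0;  Z2(c) ← 0
        if a < A then act(c) ← a + 1
        else act(c) ← 1;  U(c) ← u
    if Z3(c') ≥ Λ then
        Z3(c') ← 0;  L(c') ← u'
    delete each of c, c' for which U − L < −ρ/2
    record this step's early visits
    settle up to ⌈n/T⌉ of the n accounts used two blocks ago
end for
```

Payoffs can be computed without storing the trajectory. Suppose a block starts at $t_0$ and the following block ends at $t_1$. Let $C_t=\sum_{t_0\le j<t}\gamma^{j-t_0}r_j$. Then $\tilde G_t=\gamma^{t_0-t}(C_{t_1+1}-C_t)$. An account therefore needs only three running sums over its visits: those of $1$, of $\gamma^{t_0-t}$, and of $\overline v_t-B_t-2\rho+\gamma^{t_0-t}C_t$.

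### 4.5. Discussion

An inaccurate cell can only raise the maximum in (1) or lower the minimum, so it cannot invalidate the estimates of an accurate cell. It can mislead the agent, but it can absorb only a bounded amount of evidence before it is deleted. This bound is deterministic, which is why we need no assumption on such cells.

The learned stake addresses a difficulty that arises even for one known, exactly accurate partition. The following example shows that Delayed Q-learning, with its prescribed $\epsilon_1=\epsilon/(9H)$ and batch size $m_0$, can then have infinite sample complexity.

Let $\gamma\ge0.95$, $\epsilon\le1$ and $\Delta=\epsilon/9$. Take a directed cycle of red and blue states, together with an absorbing state that pays 1. There are two actions. In a red state, action 2 pays 1 and leads to the absorbing state. Every other choice on the cycle moves forward, paying $1-\Delta$ on entering a red state and $1-\Delta/H$ on entering a blue one. All forward moves have $Q^*=H-\Delta$, so the two colors and the absorbing state form a $0$-accurate partition.

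Let the cycle contain one run of 21 red states and $m_0$ isolated red states, separated by runs of $m_0$ blue states. In any batch of forward moves from one color, the average reward falls short of 1 by at most $\Delta/H+20\Delta/m_0$. This is below the update threshold $2\epsilon_1$, because the prescribed $m_0$ exceeds $20H$. If ties favor action 1, Delayed Q-learning never updates and circles forever. At the start of the long red run its loss is at least $\Delta\sum_{j<20}\gamma^j>\epsilon$, on every lap.

In the example, a gap that is harmless in isolation becomes harmful when it recurs in quick succession, and an average over all visits conceals this. The stake $B_t$ adds up the bids of recently visited pairs, so it concentrates the tests on such stretches.

## 5. Analysis

We first account for memory and time, and then bound the number of bad timesteps.

### 5.1. Space and Computational Complexity

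Like Strehl et al. (2006), we charge unit cost for storing or operating on a number. The algorithm keeps $O(1)$ numbers per cell-action pair, plus lists of the accounts awaiting settlement. Its space complexity is $O(NA)$.

A timestep examines $O(k)$ cells. A block uses at most $kT$ accounts, so at most $k$ are settled per step. The time per step is therefore $O(k)$ in the worst case. For a tabular MDP these bounds are $O(SA)$ and $O(1)$, and the algorithm is model free in the sense of Strehl et al.

### 5.2. Sample Complexity

Our main theorem follows. It is proved in Section 5.2.1.

**Theorem 1** *Suppose that the $N$ cells include a $\zeta$-accurate cover with overlap $\mu$, where $\zeta=\epsilon/(256H^2)$. With probability at least $1-\delta$, Delayed Interval Learning satisfies*
$$\sum_{t=1}^\infty \ell_t^2\,\mathbf 1[\ell_t>\epsilon]=O\!\left(\mu NAH^4\,\ln\frac{2H^2}{\epsilon}\,\ln\frac{2NAH^2}{\epsilon\delta}\right).$$
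*In particular, it follows an $\epsilon$-optimal policy on all but $\tilde O\big(\mu NA/(\epsilon^2(1-\gamma)^4)\big)$ timesteps.*

On the same event, dividing the displayed bound by $\epsilon'^2$ bounds the number of losses above $\epsilon'$, for every $\epsilon'\ge\epsilon$.

We now fix the remaining parameters. Let
$$I=\Big\lceil48H\ln\frac{3H}{\rho}\Big\rceil,\qquad \Lambda=\ln\frac{9NI}{\delta},\qquad K=NAI(\Lambda+3),$$
$$\Gamma=1200\,H^2\big(K+NA\tau(1+2\ln m)\big),$$
and let $m$ be the least positive integer with $m\eta^2>N\Gamma$. Such an integer exists because $\Gamma$ grows logarithmically in $m$. We have $\ln m=O(\ln(2NAH^2/(\epsilon\delta)))$ and $\tau=O(\ln(2H^2/\epsilon))$, so the bound in Theorem 1 will follow from a bound of $O(\mu H\Gamma)$. Note also that $\zeta=\rho/(8H)$, $\rho\le1/32$ and $H\ln(3/\delta)\le K$.

We begin by counting updates.

**Lemma 1** *For every cell, $U$ never increases, $L$ never decreases, and both stay in $[0,H]$. A live cell has had fewer than $I$ updates. The stakes lie in $[0,H]$, and every increment in (3) is at most 1.*

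**Proof:** We use induction on time. A live cell has $\kappa>0$, which gives monotonicity. If the estimates lie in $[0,H]$, so do the targets and stakes, and each increment is at most $\ln(16/15)$. An update of $U$ follows a positive increment, which requires $u>y\ge0$. Likewise, an update of $L$ requires $u'<y'\le H$. Hence the estimates remain in $[0,H]$.

An update multiplies $U-L+\rho$ by $1-1/(48H)$, and two simultaneous updates multiply it by at most the square of this factor. After $I$ updates it is at most $(H+\rho)\rho/(3H)<\rho/2$, so the cell has been deleted. □

Fix the cover $\mathcal G$. In each $c\in\mathcal G$ choose a reference state, and let $v_c$ be its optimal value and $a_c$ an optimal action there. For all $s\in c$,
$$|V^*(s)-v_c|\le\zeta\qquad\text{and}\qquad Q^*(s,a_c)\ge v_c-\zeta .$$
Call the estimates *valid* if every $c\in\mathcal G$ is live and satisfies
$$U(c)\ge v_c-2\zeta H,\qquad L(c)\le v_c+2\zeta H. \tag{7}$$

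**Assumption A1** *The estimates are valid at the start of every timestep.*

**Lemma 2** *A1 holds with probability at least $1-\delta/3$. Under A1, $\overline v_t\ge V^*(s_t)-\rho$ for all $t$.*

**Proof:** Suppose the estimates are valid. Every state $s$ lies in a cell of $\mathcal G$. Over the live cells containing $s$, we therefore have
$$\max U\ge V^*(s)-\zeta-2\zeta H,\qquad \min L\le V^*(s)+\zeta+2\zeta H .$$
This gives the second claim. If $s_t\in c\in\mathcal G$, it also gives, by the Bellman equation and $1+\gamma H=H$,
$$E_t[y]\ge v_c-2\zeta H\ \ \text{ when } a_t=a_c,\qquad E_t[y']\le v_c+2\zeta H\ \ \text{ for any } a_t. \tag{8}$$

Fix $c\in\mathcal G$, an index $j\le I$, and one of the statistics $Z_1,Z_2$. Say that timestep $t$ *counts* if all of the following hold:

- the estimates are valid at its start;
- $c$ is the leader and is in its $j$th sweep;
- $a_t=a_c$ and $u\le v_c-2\zeta H$.

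These conditions and the stake are determined before the transition. At a counted step, (8) gives
$$E_t\big[e^{f(\sigma;u,y)}\big]=\frac{16H^2-\sigma E_t[y]}{16H^2-\sigma u}\le1 .$$
The exponential of the sum of the counted increments is thus a nonnegative supermartingale starting at 1. By Ville's inequality, that sum ever reaches $\Lambda$ with probability at most $e^{-\Lambda}$.

The same bound holds for $Z_3$. Here a step counts if the estimates are valid, $c$ is the laggard, $L(c)$ has been updated exactly $j-1$ times, and $u'\ge v_c+2\zeta H$. There are at most $3NI$ sums in all, so with probability at least $1-\delta/3$ none reaches $\Lambda$. Assume this event.

Suppose validity is lost for the first time. The inequalities (7) imply $U(c)-L(c)\ge-\rho/2$, so no cell of $\mathcal G$ is deleted while they hold. Some update must therefore have violated (7).

Suppose it set $U(c)$ below $v_c-2\zeta H$. By Lemma 1, it ended a sweep with index $j\le I$. During that sweep $U(c)$ was constant and $\kappa(c)$ did not increase, so every level tested in the sweep was at most the final one. Hence every step that contributed to the trial of $a_c$ counted. That trial ended with a statistic reaching $\Lambda$, a contradiction.

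Suppose instead that the update set $L(c)$ above $v_c+2\zeta H$. Every level tested since $Z_3(c)$ was last reset, or since the start, was at least the final one. All those steps counted, which is again a contradiction. □

We need some identities for discounted sums. For a nonnegative sequence $x$, define its *trace* and *energy* by
$$\hat x_t=\sum_{j\le t}\gamma^{t-j}x_j,\qquad \mathcal E_n(x)=\sum_{t\le n}x_t\hat x_t,\qquad \mathcal E(x)=\lim_{n\to\infty}\mathcal E_n(x).$$

**Lemma 3** *Let $x,z$ be nonnegative sequences and $p$ a real sequence. With the sums in (a)–(c) taken over $t\le n$:*

*(a) $\sum\hat x_t(p_t-\gamma p_{t+1})=\sum x_tp_t-\gamma\hat x_np_{n+1}$.*

*(b) $\sum\hat x_t\le H\sum x_t$ and $\sum\hat x_t^2\le H\mathcal E_n(x)$.*

*(c) $\sum x_t\hat z_t\le2\sqrt{\mathcal E_n(x)\mathcal E_n(z)}$.*

*(d) $\sum_{\text{blocks}}\big(\sum_{t\in\text{block}}x_t\big)^2\le2\tau\mathcal E(x)$.*

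**Proof:** Part (a) follows from $x_t=\hat x_t-\gamma\hat x_{t-1}$. The first half of (b) is a geometric sum. For the second half,
$$\mathcal E_n(x)=\sum\hat x_t^2-\gamma\sum\hat x_t\hat x_{t-1}\ge(1-\gamma)\sum\hat x_t^2 .$$

Summing the identity $\gamma^2\hat x_{t-1}\hat z_{t-1}=(\hat x_t-x_t)(\hat z_t-z_t)$ gives
$$\sum_{t\le n}(x_t\hat z_t+z_t\hat x_t)=\hat x_n\hat z_n+(1-\gamma^2)\sum_{t<n}\hat x_t\hat z_t+\sum_{t\le n}x_tz_t. \tag{9}$$
The right side is an inner product whose squared norm is $2\mathcal E_n$. Cauchy–Schwarz now gives (c).

For the first block, $\sum_{t\le T}x_t=\hat x_T+(1-\gamma)\sum_{t<T}\hat x_t$. By Cauchy–Schwarz and (9), the square of this sum is at most
$$\tau\Big(\hat x_T^2+(1-\gamma)\sum_{t<T}\hat x_t^2\Big)\le2\tau\mathcal E_T(x).$$
Apply this to the restriction of $x$ to each block. The energies of the restrictions add up to at most $\mathcal E(x)$, which proves (d). □

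The next lemma limits the total stake-weighted Bellman residual. Its proof is deterministic and does not distinguish accurate cells from inaccurate ones. It uses A1 only to ensure that learning never stops. Put $\kappa_t=(b_t+2\rho)/(48H)$.

**Lemma 4** *Under A1, for $\sigma\in\{b,B\}$ and every $n$,*
$$\sum_{t\le n}\sigma_t(\overline v_t-r_t-\gamma\overline v_{t+1})\le16H^2K+\sum_{t\le n}\Big(2\sigma_t\kappa_t+\frac{\sigma_t^2}{8H}\Big).$$
*For $\sigma=b$, the same bound holds for $\sum_{t\le n}b_t(r_t+\gamma\underline v_{t+1}-\underline v_t)$.*

**Proof:** Let $\beta_t=\sigma_t/(16H^2)$ and $F(z)=-\ln(1-z)$. The increment at time $t$ of the statistic that uses $\sigma$ is $F(\beta_tu)-F(\beta_ty)$. By Lemma 1 there are at most $NAI$ trials, and a statistic never exceeds $\Lambda+1$. The increments up to time $n$ therefore sum to at most $NAI(\Lambda+1)$.

Write $p_t=\overline v_t$ and $y_t=r_t+\gamma p_{t+1}$. The target $y$ equals $y_t$ unless an update occurs at time $t$. There are at most $NI$ such steps, and at each of them replacing $y$ by $y_t$ changes the increment by at most 1.

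Both the leader and the laggard have $U-L\le w_t\le b_t+\rho$, so their values of $\kappa$ are at most $\kappa_t$. Since $0<F'\le2$ on $(-\infty,1/2]$, we obtain
$$\sum_{t\le n}\big[F(\beta_tp_t)-F(\beta_ty_t)\big]\le NAI(\Lambda+2)+2\sum_{t\le n}\beta_t\kappa_t. \tag{10}$$

Let $\psi(z)=F(z)-z$. On $[0,1/2]$ we have $0\le\psi\le1$ and $0\le\psi'(z)\le2z$. Both stakes satisfy $\beta_{t+1}\ge\gamma\beta_t$. Because $r_t\le1$ and $y_t\le H$,
$$\psi(\beta_ty_t)\le\psi(\gamma\beta_tp_{t+1})+2H\beta_t^2\le\psi(\beta_{t+1}p_{t+1})+2H\beta_t^2 .$$
The $\psi$ terms on the left of (10) now telescope, and that side is at least
$$\sum_{t\le n}\beta_t(p_t-y_t)-2H\sum_{t\le n}\beta_t^2-1 .$$
Multiplying by $16H^2$ proves the first claim.

For the second, apply the same argument to $Z_3$, with $p_t=H-\underline v_t$ and with $1-r_t$ in place of $r_t$. The increments of each $Z_3(c)$ fall into at most $I$ stretches between resets. □

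We use Lemma 4 first to show that the stake $b_t$ dies out.

**Lemma 5** *Under A1, $\sum_t b_t^2\le66H^3K$.*

**Proof:** Write $b=\hat x$, where $x_t=b_t-\gamma b_{t-1}\ge0$, and let $\mathcal E=\mathcal E_n(x)$. Whenever $x_t>0$, we have $b_t=w_t\ge\rho$. Hence, summing over $t\le n$,
$$\mathcal E=\sum x_tw_t\ge\rho\sum x_t .$$
By Lemma 3(b), $\sum b_t^2\le H\mathcal E$ and $\rho\sum b_t\le H\mathcal E$. It follows that $\sum b_t\kappa_t\le\mathcal E/16$.

Add the two inequalities of Lemma 4 with $\sigma=b$. The rewards cancel, and Lemma 3(a) gives
$$\mathcal E-H^2\le\sum_{t\le n}b_t(w_t-\gamma w_{t+1})\le32H^2K+\frac{\mathcal E}4+\frac{\mathcal E}4 .$$
Thus $\mathcal E\le66H^2K$ for every $n$, and the claim follows. □

We next compare the learned bids with any fixed bids. Given numbers $d(c,a)\ge0$, their *induced sequence* is
$$x_t=\sum_{c\,:\ t\text{ is an early visit to }(c,a_t)}d(c,a_t).$$
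It has at most $NAm$ nonzero terms.

**Lemma 6** *Under A1, every induced sequence $x$ satisfies*
$$\sum_tx_t(\overline v_t-G_t-2\rho)\le3\mathcal E(x)+18H^2K+24NAH^2\tau(1+2\ln m).$$

**Proof:** Write $B=\hat z$, where $z_t=B_t-\gamma B_{t-1}\in[0,\theta_t]$. The sequence $z$ also has finitely many nonzero terms.

*The total payoff is small.* Let $n\to\infty$ in Lemma 4 with $\sigma=B$, and apply Lemma 3(a) with $p_t=\overline v_t-G_t$. Using $2B_tb_t\le B_t^2+b_t^2$ and Lemmas 3(b) and 5,
$$\begin{aligned}
\sum z_t(\overline v_t-G_t)&\le16H^2K+\sum\Big(\frac{B_t^2+b_t^2}{48H}+\frac{\rho B_t}{12H}+\frac{B_t^2}{8H}\Big)\\
&\le18H^2K+\frac{\mathcal E(z)}2+\rho\sum z_t .
\end{aligned}$$
Since $0\le G_t-\tilde G_t\le\rho$ and $\sum z_tB_t=\mathcal E(z)$, definition (6) gives
$$\sum z_tR_t\le18H^2K-\frac{\mathcal E(z)}2. \tag{11}$$

*Fixed bids do little better.* Give each account the potential $\Phi=\tau P_+^2/(2D)$, with $\Phi=0$ when $D=0$. Consider the settlement of $q$ visits, made with bid $\theta$, whose payoffs sum to $\bar R$. Let $D'=D+q^2$. The new potential satisfies
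$$\Phi'\le\frac{\tau(P_++\bar R)^2}{2D'}\le\Phi+\frac D{D'}\,\theta\bar R+\frac{\tau\bar R^2}{2D'} .$$

At each of these visits, assign the account the share $z_t\theta/\theta_t$ of $z_t$, or zero if $\theta_t=0$. Let $\pi$ be the sum over the visits of this share times $R_t$. The share is at most $\theta$. It is smaller only when $B_t=H$, and in that case $R_t\le0$. Hence $\theta\bar R\le\pi$.

Since $B_t\le H$, the sum of $z_t$ over a block is at most $H+T=H\tau$. Also $|R_t|\le3H$. Therefore $|\pi|\le3H^2\tau$ and $|\bar R|\le3Hq$. Writing $D/D'=1-q^2/D'$, we find
$$\Phi'-\Phi\le\pi+8H^2\tau\,\frac{q^2}{D'} .$$
For one account, $D$ never exceeds $m^2$, so the ratios $q^2/D'$ add up to at most $1+2\ln m$. The shares at time $t$ add up to $z_t$. Summing over the $3NA$ accounts, the final potentials satisfy
$$\sum\Phi\le\sum z_tR_t+24NAH^2\tau(1+2\ln m). \tag{12}$$

On the other hand, $\Phi\ge dP-d^2D/(2\tau)$ for every $d\ge0$. Use $d=d(c,a)$ for the accounts of $(c,a)$. The terms $dP$ sum to $\sum x_tR_t$. Because all the $d(c,a)$ are nonnegative, the terms $d^2D$ sum to at most $\sum_{\text{blocks}}(\sum_{t\in\text{block}}x_t)^2$. Lemma 3(d) then gives
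$$\sum\Phi\ge\sum x_tR_t-\mathcal E(x). \tag{13}$$

*Combining the bounds.* We have $\overline v_t-G_t-2\rho\le R_t+B_t$. By Lemma 3(c), $\sum x_tB_t\le\mathcal E(z)/2+2\mathcal E(x)$. Together with (11)–(13), these prove the lemma. □

We now choose the fixed bids to be the true gaps on the accurate cells and zero elsewhere. The noise is controlled by a standard martingale inequality.

Suppose $h_t$ is determined by the history up to $s_t$. Suppose $\xi_t$ is determined by the history up to $s_{t+1}$, satisfies $E_t[\xi_t]=0$, and conditionally lies in an interval of length $H$. Hoeffding's lemma makes $\exp\big(\nu\sum h_t\xi_t-\nu^2H^2\sum h_t^2/8\big)$ a supermartingale. Take $\nu=1/(\lambda H^3)$ for a fixed $\lambda>0$. By Ville's inequality, with probability at least $1-\delta/3$,
$$\sum_{t\le n}h_t\xi_t\le\frac1{8\lambda H}\sum_{t\le n}h_t^2+\lambda H^3\ln\frac3\delta\qquad\text{for all }n. \tag{14}$$

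**Lemma 7** *Let $e_t=(g_t-3\eta/2)_+$. With probability at least $1-2\delta/3$, we have $\mathcal E(e)\le\mu\Gamma$.*

**Proof:** Set $d(c,a)=\inf_{s\in c}g(s,a)$ if $c\in\mathcal G$ and this infimum is at least $\eta$. Otherwise set $d(c,a)=0$. Let $x$ be the induced sequence, and let $Y=\sum\hat x_tg_t$, which is finite. We have $x_t\le\mu g_t$, and $x_t>0$ implies $g_t\ge\eta$. Thus
$$\mathcal E(x)\le\mu Y,\qquad \eta\sum x_t\le Y. \tag{15}$$

Let $\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. Assume A1, and assume (14) with $h=\hat x$ and $\lambda=\mu$. Together these fail with probability at most $2\delta/3$. By Lemma 3(a,b) and (15),
$$\sum x_t\big(V^*(s_t)-G_t\big)=\sum\hat x_t(g_t-\xi_t)\ge\frac78Y-\mu H^2K .$$
Since $\overline v_t\ge V^*(s_t)-\rho$ and $3\rho=3\eta/8$, a second use of (15) gives
$$\sum x_t(\overline v_t-G_t-2\rho)\ge\frac Y2-\mu H^2K .$$

Apply Lemma 6 to $x/(12\mu)$, whose energy is at most $Y/(144\mu)$. This yields
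$$\frac{Y}{24\mu}-\frac{H^2K}{12}\le\frac{Y}{48\mu}+18H^2K+24NAH^2\tau(1+2\ln m),$$
and hence $Y\le\mu\Gamma$.

If a pair with $d(c,a)>0$ received $m$ visits, we would have $Y\ge m\eta^2>N\Gamma\ge\mu\Gamma$. So every visit to such a pair is early.

Now suppose $e_t>0$, and choose $c\in\mathcal G$ containing $s_t$. The gap of $a_t$ varies by at most $2\zeta\le\eta/2$ over $c$. Hence $d(c,a_t)\ge g_t-\eta/2>\eta$, the visit is early, and $x_t\ge e_t$. It follows that $e\le x$ at all times, and so $\mathcal E(e)\le\sum\hat x_tg_t=Y\le\mu\Gamma$. □

#### 5.2.1. Proof of the Main Result

**Proof of Theorem 1:** By the Bellman equation, $\ell_t=g_t+\gamma E_t[\ell_{t+1}]$. Therefore
$$\ell_t-\gamma\ell_{t+1}=g_t+\xi'_t,\qquad\text{where }\ \xi'_t=\gamma\big(E_t[\ell_{t+1}]-\ell_{t+1}\big).$$
Define $h_0=0$ and $h_t=\max\{\gamma h_{t-1},\ \ell_t\mathbf 1[\ell_t>\epsilon]\}$. Assume the conclusion of Lemma 7, and assume (14) for $h$ and $\xi'$ with $\lambda=1$. Both hold with probability at least $1-\delta$.

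Write $h=\hat z$ with $z_t=h_t-\gamma h_{t-1}\ge0$. Fix $n$ and let $\mathcal E=\mathcal E_n(z)$. Whenever $z_t>0$, we have $h_t=\ell_t>\epsilon$. Summing over $t\le n$, it follows that $\mathcal E=\sum z_t\ell_t\ge\epsilon\sum z_t$. Lemma 3(a) gives
$$\mathcal E-H^2\le\sum h_t(\ell_t-\gamma\ell_{t+1})\le\sum h_te_t+\frac{3\eta}2\sum h_t+\sum h_t\xi'_t .$$

By Lemma 3(b,c), Lemma 7 and (14), the three terms on the right satisfy
$$\begin{aligned}
\sum h_te_t&\le2\sqrt{\mathcal E\,\mu\Gamma}\le\frac{\mathcal E}4+4\mu\Gamma,\\
\frac{3\eta}2\sum h_t&\le\frac{3\epsilon}8\sum z_t\le\frac{3\mathcal E}8,\\
\sum h_t\xi'_t&\le\frac{\mathcal E}8+H^2K .
\end{aligned}$$
Thus $\mathcal E/4\le4\mu\Gamma+2H^2K$, and so $\mathcal E\le17\mu\Gamma$. Finally,
$$\sum_{t\le n}\ell_t^2\,\mathbf 1[\ell_t>\epsilon]\le\sum_{t\le n}h_t^2\le H\mathcal E\le17\mu H\Gamma .$$
Letting $n\to\infty$ completes the proof. □

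Three choices of cells illustrate the theorem. Each has $\mu=1$.

1. *Candidate representations.* Suppose we are given maps from histories to sets of sizes $S_1,\dots,S_J$, and an unknown one of them preserves $Q^*$ to within $\zeta$. Any Markov representation qualifies. Take the preimages of points as cells. The sample complexity is $\tilde O(AH^4\epsilon^{-2}\sum_jS_j)$, with $O(J)$ time per step. The joint representation may have $\prod_jS_j$ states.

2. *Unknown relevant variables.* Suppose the states are $\{0,1\}^n$ and $Q^*$ is computed by an unknown decision tree of depth $h\le n$. Take as cells all subcubes that fix $h$ coordinates. The sample complexity is $\tilde O\big(2^h\binom nhAH^4/\epsilon^2\big)$, with $O\big(\binom nh\big)$ time per step. The dynamics need not factor, and no planner is required.

3. *Finite MDPs.* Singleton cells give $\tilde O(SAH^4/\epsilon^2)$.

The table compares the last case with published bounds, omitting logarithms.

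| Source | Sample complexity | Model free |
|---|---|---|
| Strehl et al. (2006) | $SAH^8/\epsilon^4$ | yes |
| Szita & Szepesvári (2010) | $SAH^6/\epsilon^2$ | no |
| Lattimore & Hutter (2012) | $S^2AH^3/\epsilon^2$ | no |
| K. Dong et al. (2019) | $SAH^7/\epsilon^2$ | yes |
| Zhang et al. (2021) | $SAH^{5.5}/\epsilon^2$ | yes |
| Zhang et al. (2021), for $\epsilon\le1/\mathrm{poly}(S,A,H)$ | $SAH^3/\epsilon^2$ | yes |
| **Theorem 1** | $SAH^4/\epsilon^2$ | yes |

All the earlier entries are stated for an observed Markov state. The two cubic bounds have a better horizon dependence than ours, at the price of an extra factor of $S$ or a restriction on $\epsilon$. Lattimore and Hutter (2012) prove a lower bound of $\Omega(SAH^3/\epsilon^2)$. For partitions, Theorem 1 is therefore optimal up to logarithms and one factor of $H$.

One might hope to pay only for the cells in $\mathcal G$. A standard tree construction (compare Krishnamurthy et al., 2016) rules this out.

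**Proposition 1** *Let $h\ge4$, $A\ge2$, $H=4(h+1)$ and $\epsilon\le H/4$. There is a family of $N\le2^{h+2}$ cells with the following property. Every deterministic agent has sample complexity at least $2^hA\ge NA/4$ on some MDP for which $2h+2$ of the cells form a $0$-accurate partition.*

**Proof:** The states are the nodes of a complete binary tree of depth $h$, together with an absorbing state that pays 1. All other rewards are zero. At an internal node, action 1 moves left and the others move right. One secret leaf-action pair leads to the absorbing state, and all other leaf-action pairs return to the root.

The cells are the singletons and, for each non-root node, the rest of its level. Nodes of one level that are off the secret path have equal action values. This gives the required partition.

Run the agent from the root with no secret pair. Its first $2^hA-1$ descents miss some pair, which we make the secret one. The agent then earns nothing for $(2^hA-1)(h+1)$ steps. On all but the last $2H$ of them, its value is at most $\gamma^{2H}H<H/4$, whereas $V^*\ge\gamma^{2h+2}H\ge H/2$. So at least $(2^hA-9)(h+1)\ge2^hA$ steps have loss above $\epsilon$. □

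## 6. Related Work

The closest results on the sample complexity of exploration are those in the table. Ji and Li (2023) obtain optimal model-free regret in discounted tabular MDPs after a burn-in period. Zurek and Chen (2026) determine the sample complexity of finding a good policy with a simulator. Neither paper treats hidden states.

A known $0$-accurate partition is the $Q^*$-irrelevant abstraction of Li et al. (2006). Li (2009) considers Delayed Q-learning on such abstractions; Section 4.5 shows that the Markov parameter setting cannot be carried over unchanged. Majeed and Hutter (2018) prove asymptotic convergence of Q-learning in this setting. S. Dong et al. (2019; 2021) prove regret bounds for optimistic Q-learning with one known non-Markov representation, and their work is the closest to ours in its assumptions. A regret bound alone does not limit the number of bad timesteps in an infinite run. Pazis and Parr (2013) bound that number in continuous spaces, given a known metric and observed states.

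The selection of a state representation has been studied by Maillard et al. (2013) and Ortner et al. (2019). They give model-based regret bounds, assuming that some candidate is Markov with finite diameter. Our rule of following the most optimistic candidate and discarding refuted ones is in the spirit of theirs. Diuk et al. (2009) learn the structure of factored transition models, and Lattimore et al. (2013) choose among finitely many fully specified environments. When $\zeta=0$ and $\mu=1$, both $Q^*$ and $V^*$ are linear in indicator features built from our cells. Du et al. (2021) show that such problems have polynomial sample complexity in the episodic setting, without a computationally efficient algorithm.

Several of our tools are borrowed:

- Monotone, delayed, optimistic updates come from Strehl et al. (2006).
- Paired upper and lower model-free estimates appear in Ji and Li (2023), among others.
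- The tests are standard betting martingales for bounded means (Waudby-Smith & Ramdas, 2024).
- The bid rule is a form of follow-the-leader with logarithmic regret (Hazan et al., 2007).
- Weighting updates by a discounted trace resembles emphatic temporal-difference learning (Sutton et al., 2016).

The parts we believe to be new are the deterministic residual bound over arbitrary cells (Lemmas 4 and 5) and the use of learned trace weights to turn it into a finite bound on bad timesteps (Lemmas 6 and 7).

## 7. Conclusion

Efficient model-free exploration needs neither a Markov representation nor knowledge of which representation is adequate. It is enough that the available cells include a cover on which the optimal action values are nearly constant. Whether the remaining factor of $1/(1-\gamma)$ can be removed at this level of generality is open. So are the necessity of the factor $\mu$ and the largest inaccuracy $\zeta$ that an efficient algorithm can tolerate.
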